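\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}

\title{Optimal Instance Attribution and Exact Leave-One-Out\\ for Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a squared-error gradient boosting machine with $N$ training instances and $T$ fixed trees of at most $L$ leaves. Geertsema and Lu compute the weights that a prediction places on the training targets, its AXIL weights, in $\Oh(TN)$ time. We strengthen their theorem in two ways. First, we reduce the cost of their backward operator to $\Oh(N+TN\log L/\log N)$ and prove a matching, unconditional arithmetic lower bound for $TL\le N/2$. When training instances and queries both number at least $TL$, the cost per prediction falls to $\Oh(N(TL)^{\omega-2+\varepsilon})$, where $\omega$ is the matrix multiplication exponent. Second, we extend the exact decomposition from changes in targets to arbitrary reweighting of instances, including deletion. The exact effects of all $N$ single deletions on a prediction cost $\Oh(TN)$ after a setup of $\Oh(T^2N+(TL)^3)$, whereas the previous exact method takes $\Oh(TN^2)$. For bounded $L$ and $N\ge TL$ the setup can be done in $\Oh(NT^{\omega-1+\varepsilon})$. A smaller exponent would count the triangles of an $n$-vertex graph in polynomially less than $n^\omega$ operations.
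\end{abstract}

\section{Introduction}

How much does a prediction owe to one training instance? We can ask what would happen if the instance had a different target, or what would happen if it were absent. Both questions matter for gradient boosting machines (GBMs), whose training rows are often records that can be inspected, corrected or withdrawn.

\citet{axil} answered the first question for squared-error GBMs with the fitted splits held fixed. The prediction at $x$ is
\begin{equation}\label{eq:axil}
f(x)=k_1(x)y_1+\dots+k_N(x)y_N,
\end{equation}
and their main theorem, the \emph{backward operator}, produces the \emph{AXIL vector} $k(x)$ in $\Oh(TN)$ time. Explaining $S$ predictions costs $\Oh(TNS)$. This exceeds the size of the output by a factor $T$, and we determine how much of that factor is necessary.

The second question concerns the \emph{deletion vector} $\Delta(x)$, with entries
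\[
\Delta_j(x)=f(x)-f^{-j}(x),
\]
where $f^{-j}$ keeps the splits and refits every leaf value without instance $j$. Deletion alters the weights in~\eqref{eq:axil}, so that identity does not give $\Delta(x)$. Appendix~\ref{app:example} shows an instance with AXIL weight zero and a nonzero deletion effect. The established exact method refits the leaves $N$ times, at cost $\Oh(TN^2)$ \citep{sharchilev}.

We show that one backward pass answers both questions. The pass assigns a number $\beta_a(x)$ to each leaf $a$. If $\ell_t(j)$ is the leaf of instance $j$ at stage $t$, then
\begin{equation}\label{eq:both}
k_j(x)=\sum_{t=0}^T\beta_{\ell_t(j)}(x),
\qquad
\Delta_j(x)=\sum_{t=0}^T\beta_{\ell_t(j)}(x)\,q_{j,t}.
\end{equation}
The coefficients $q_{j,t}$ do not depend on $x$. After one shared matrix inversion they cost $\Oh(T^2)$ per instance, however large the training set.

We make four contributions: (i)~an exact decomposition under arbitrary instance weights, with~\eqref{eq:axil} as the unit-weight case (Theorem~\ref{thm:decomp}); (ii)~faster AXIL algorithms, which save a factor of up to $\log N/\log L$ for one prediction, a power of $T$ for many predictions, and the whole factor $T$ for large samples with a fixed number of features (Theorems~\ref{thm:blocked} and~\ref{thm:batch}, Proposition~\ref{prop:boxes}); (iii)~all $N$ exact deletion effects in time linear in $N$, with a test for when they also equal the effects of retraining the splits (Theorem~\ref{thm:delete}, Corollary~\ref{cor:retrain}); and (iv)~a matching lower bound for the backward operator, and reductions that account for the exponent $\omega$ in the other bounds (Theorems~\ref{thm:lower} and~\ref{thm:hard}). The results are theoretical, and we report no experiments.

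\section{Related work}

We draw on work about influential training data, the linear algebra of boosting, and the complexity of linear maps.

\subsection{Training-data attribution and deletion}

\emph{LeafRefit} \citep{sharchilev} defines the fixed-structure deletion studied here and computes it for general losses in $\Oh(TN^2)$. Its faster variants discard some of the interactions between trees. \emph{LeafInfluence}, from the same paper, and \emph{BoostIn} and \emph{TREX} \citep{brophy} are approximations to the effect of deletion. We know of no earlier exact method that is linear in $N$ and polynomial in $T$ and $L$.

\emph{Leave-one-out shortcuts} are classical for least squares, where a residual is divided by one minus its leverage \citep{allen,cook}. Our formula is a matrix version of this low-rank update. Its closest relative is due to \citet{patil}, who obtain exact leave-one-out predictions for early-stopped gradient descent by giving the omitted instance a new artificial target at every step. Our $q_{j,t}$ play a similar role. Their computation uses powers of a single Gram matrix, while boosting applies a different projection at every step.

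\subsection{Linearity in the training data}

\citet{buhlmann} studied $L_2$ boosting as a linear smoother, and \citet{axil} gave the backward operator for trees. \citet{vu} construct the smoother by a dense recursion. \citet{sudjianto} identify boosting through fixed trees with a Gauss--Seidel sweep on the leaf values, in the spirit of \citet{buja}. Their sweeps also cost order $TN$. \citet{kuboyama} uses the leaf equations to recover training targets and determines the kernel of the smoother. Lemma~\ref{lem:system} below restates this known description with instance weights.

\subsection{Complexity of linear maps}

Grouping repeated patterns to save a logarithm is the idea of the Four Russians and mailman algorithms \citep{arlazarov,liberty}. Counting arguments for linear forms go back at least to \citet{savage}. We apply the first idea to the sequential backward recursion. For the second, we show that polynomial tests on the smoother recover the leaf assignments, which allows us to use the zero-pattern bound of \citet{ronyai}. Proposition~\ref{prop:boxes} uses a multilevel range decomposition of the kind introduced by \citet{bentley}.

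\section{The Reweighting Decomposition}

Throughout, the splits are fixed and every leaf contains a training instance. Leaf values use all rows, $2\le L\le N$, and the learning rate is $\lambda\in(0,1]$. A query is specified by its leaves. Arithmetic and array accesses have unit cost.

\subsection{The leaf system}

Treat the initial mean as stage $0$, a tree with one leaf and rate $\lambda_0=1$, and put $\lambda_t=\lambda$ for $t\ge1$. There are $P\le TL+1$ leaves in all, ordered by stage. A leaf $a$ has stage $t(a)$, and we also write $a$ for its set of training instances. Given weights $w\in[0,\infty)^N$, the value of a leaf at stage $t$ is\footnote{A ridge penalty $\gamma$ on the leaves of a tree adds $\gamma$ to the denominator in~\eqref{eq:fit}, and $\gamma/\lambda_t$ to the corresponding diagonal entries of $A^w$ below. All our upper bounds persist with this change.}
\begin{equation}\label{eq:fit}
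\theta^w_a=\lambda_t\,
\frac{\sum_{i\in a}w_i\bigl(y_i-\sum_{s<t}\theta^w_{\ell_s(i)}\bigr)}{\sum_{i\in a}w_i}.
\end{equation}
A leaf of total weight zero gets the value zero. The prediction is $f^w(x)=z(x)^\top\theta^w$, where $z(x)\in\{0,1\}^P$ indicates the leaves containing $x$. We drop the superscript for unit weights, and write $-j$ when $w_j=0$ and all other weights are one. The residuals of the original fit are $r_i^{(t)}=y_i-\sum_{s\le t}\theta_{\ell_s(i)}$, with $r_i^{(-1)}=y_i$.

Let $Z\in\{0,1\}^{N\times P}$ have rows $z(x_i)^\top$. Let $E_i\in\{0,1\}^{P\times(T+1)}$ have as column $t$ the basis vector of leaf $\ell_t(i)$, so that $E_i\one=z(x_i)$. Let $B$ be the lower triangular matrix of order $T+1$ with $B_{tt}=1/\lambda_t$ and ones below the diagonal. Define
\[
A^w=\sum_i w_iE_iBE_i^\top,\qquad b^w=\sum_iw_iy_iE_i\one .
\]
For unit weights, $b=Z^\top y$, $A_{aa}=|a|/\lambda_{t(a)}$, and $A_{aa'}=|a\cap a'|$ when $t(a')<t(a)$. Call a matrix \emph{stage-triangular} if its off-diagonal entries vanish unless $t(a')<t(a)$. Each $A^w$ is stage-triangular.

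\begin{lem}[Leaf system]\label{lem:system}
For every $w$ we have $A^w\theta^w=b^w$. The inverse $G=A^{-1}$ exists and is stage-triangular, with $G_{aa}=1/A_{aa}$. The AXIL vector and the in-sample AXIL matrix are
\[
k(x)=Z\beta(x)\quad\text{with}\quad\beta(x)=G^\top z(x),\qquad K=ZGZ^\top .
\]
If $W_t$ is the orthogonal projection that averages within the leaves of stage $t$, then
\begin{equation}\label{eq:product}
I-K=(I-\lambda W_T)\cdots(I-\lambda W_1)(I-W_0).
\end{equation}
\end{lem}
\begin{proof}
Row $a$ of the system is~\eqref{eq:fit} with the denominator cleared. For a leaf of weight zero it reads $0=0$. The matrix $A$ is block lower triangular, and its diagonal blocks are positive diagonal matrices, which gives the claims about $G$. Hence $f(x)=z(x)^\top GZ^\top y$ for all $y$. Finally,~\eqref{eq:fit} gives $r^{(t)}=(I-\lambda_tW_t)r^{(t-1)}$, and $r^{(T)}=(I-K)y$.
\end{proof}

\subsection{The reweighting recursion}

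Define the \emph{residual profile} and the \emph{leverage matrix} of instance $j$ by
\[
\rho_j=y_j\one-BE_j^\top\theta,\qquad H_j=BE_j^\top GE_j .
\]
Entry $t$ of $\rho_j$ is $r_j^{(t-1)}-\theta_{\ell_t(j)}/\lambda_t$, the residual of $j$ minus the mean residual in its leaf. The matrix $H_j$ is lower triangular, with diagonal entries $1/|\ell_t(j)|$.

\begin{thm}[Reweighting decomposition]\label{thm:decomp}
Let $y\in\R^N$ and $w\in[0,\infty)^N$. Put $J=\{j:w_j\ne1\}$, and let $U$ be the set of leaves that meet $J$. There is a vector $\phi\in\R^P$, supported on $U$, such that
\begin{equation}\label{eq:decomp}
f^w(x)=k(x)^\top y-\beta(x)^\top\phi\qquad\text{for every }x.
\end{equation}
Given $G$ and $\theta$, its entries on $U$ can be computed in $\Oh(|J|^2T^2)$ time. In particular, for each $j$ there is $q_j\in\R^{T+1}$ with $\theta-\theta^{-j}=GE_jq_j$, so~\eqref{eq:both} holds. If no leaf consists of $j$ alone, then
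\begin{equation}\label{eq:press}
q_j=(I-H_j)^{-1}\rho_j .
\end{equation}
\end{thm}
\begin{proof}
\emph{Decomposition.} Put $\delta=\theta-\theta^w$ and $\phi=A\delta$. Then $f(x)-f^w(x)=z(x)^\top G\phi$, which is~\eqref{eq:decomp}. Let
\[
D=A-A^w=\sum_{j\in J}(1-w_j)E_jBE_j^\top,\qquad
g=b-b^w-D\theta=\sum_{j\in J}(1-w_j)E_j\rho_j .
\]
By Lemma~\ref{lem:system},
\begin{equation}\label{eq:phi}
\phi=A\theta-(A^w+D)\theta^w=b-b^w-D(\theta-\delta)=g+D\delta .
\end{equation}
Since $g$ is supported on $U$ and $D$ on $U\times U$, the vector $\phi$ is supported on $U$.

\emph{Computation.} Visit the leaves $a\in U$ in stage order. With sums taken over $a'\in U$ satisfying $t(a')<t(a)$, form
\[
\xi_a=\sum_{a'}G_{aa'}\phi_{a'},\qquad \zeta_a=g_a+\sum_{a'}D_{aa'}\delta_{a'} .
\]
Row $a$ of $\delta=G\phi$ gives $\phi_a=A_{aa}(\delta_a-\xi_a)$. Row $a$ of~\eqref{eq:phi} gives $\phi_a=\zeta_a+D_{aa}\delta_a$. Therefore
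\begin{equation}\label{eq:general}
\delta_a=\begin{cases}(A_{aa}\xi_a+\zeta_a)/A^w_{aa},&A^w_{aa}>0,\\ \theta_a,&A^w_{aa}=0,\end{cases}
\qquad \phi_a=A_{aa}(\delta_a-\xi_a).
\end{equation}
The second case uses $\theta_a^w=0$. Forming $D$ and $g$ costs $\Oh(|J|T^2)$. The recursion costs $\Oh(|U|^2)$, and $|U|\le|J|(T+1)$.

\emph{One deletion.} Here $U$ consists of the leaves of $j$, so $\phi=E_jq_j$ for some $q_j$. Multiplying~\eqref{eq:phi} by $E_j^\top$ gives $q_j=\rho_j+H_jq_j$. If all those leaves have at least two instances, the triangular matrix $I-H_j$ has nonzero diagonal.
\end{proof}

\section{Efficient Computation}

\subsection{The computational challenge}

The backward operator of \citet{axil} visits every instance once per tree. LeafRefit repeats a pass of the same size for every instance. We avoid the first repetition by processing several trees per visit, and the second by applying Theorem~\ref{thm:decomp}.

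\subsection{The blocked backward operator}

\begin{thm}[Blocked backward operator]\label{thm:blocked}
After $\Oh(TN)$ setup, for any $u\in\R^N$ and $c\in\R^P$ the vectors $\beta=G^\top(Z^\top u+c)$ and $Z\beta$ can be computed in time
\begin{equation}\label{eq:opt}
\Oh\Bigl(N+\frac{TN\log L}{\log N}\Bigr).
\end{equation}
The stored data obey the same bound. Taking $c=0$ gives $K^\top u$. Taking $u=0$ and $c=z(x)$ gives $k(x)$, for $x$ in or out of the sample.
\end{thm}
\begin{proof}
For a leaf $a$ at stage $t$, row $a$ of $A^\top\beta=Z^\top u+c$ is
\begin{equation}\label{eq:back}
\beta_a=\frac{1}{A_{aa}}\Bigl(c_a+\sum_{i\in a}h_i^{(t)}\Bigr),
\qquad h_i^{(t)}=u_i-\sum_{s>t}\beta_{\ell_s(i)},
\end{equation}
and $Z\beta=u-h^{(-1)}$. Direct evaluation for $t=T,\dots,0$ is the original $\Oh(TN)$ backward pass. It meets~\eqref{eq:opt} when $L>\sqrt N$.

Otherwise put $\tau=\lfloor\log N/(2\log L)\rfloor\ge1$ and divide the stages into $\lceil(T+1)/\tau\rceil$ consecutive blocks of length at most $\tau$. A \emph{cell} of a block is a maximal set of instances that share a leaf at each of its stages. A block has at most $L^\tau\le\sqrt N$ cells. Reading the leaf labels as a base-$L$ integer identifies the cell of each instance, in $\Oh(TN)$ time over all blocks. We store these identifiers, together with the size and the leaves of each cell.

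On entering a block, compute the sum of $h$ over each cell, in $\Oh(N)$ time. Every leaf of the block is a union of cells, so one stage of~\eqref{eq:back} then costs $\Oh(\sqrt N)$. After that stage, subtract $|C|\beta_a$ from the sum of each cell $C\subseteq a$, and add $\beta_a$ to a running offset for $C$. This keeps the cell sums correct. On leaving the block, subtract from each $h_i$ the offset of its cell. A block thus costs $\Oh(N+\tau\sqrt N)=\Oh(N)$ in both time and space. Since $\tau\ge\log N/(4\log L)$, the bound follows.
\end{proof}

\subsection{Many predictions, or few features}

Larger savings are possible with fast matrix multiplication. Write $\omega(c)$ for the exponent of multiplying a $p^c\times p$ matrix by a $p\times p$ matrix, so that $\omega=\omega(1)$. These exponents are unchanged by permuting the three dimensions, and triangular inversion has exponent at most $\omega$ \citep{bcs}. Moreover $\omega(c)-c\to1$ as $c\to\infty$ \citep{lotti}.

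Fix $\varepsilon>0$ and an integer $c_\varepsilon\ge2$ with $\omega(c_\varepsilon)<c_\varepsilon+1+\varepsilon$. Every bound involving $\nu$ below holds under either of the following choices:
\begin{equation}\label{eq:nu}
\nu=\omega-2+\varepsilon\ \text{ and }\ N\ge TL;
\qquad\text{or}\qquad
\nu=\varepsilon\ \text{ and }\ N\ge(TL)^{c_\varepsilon}.
\end{equation}
The first allows $\nu=0.38$ by \citet{cw}, and $\nu=\frac14+\varepsilon$ by the recent preprint of \citet{openai}. Our proofs do not use the value of $\omega$.

For $p\le2TL$, a product with dimensions $N,p,p$ in any order costs $\Oh(Np^{1+\nu})$. To see this, cut the long dimension into pieces of length $p$ in the first case and $p^{c_\varepsilon}$ in the second. Inverting a triangular matrix of order $p$ fits within the same bound. In the second case $p^3=\Oh(Np)$ already suffices.

\begin{thm}[Many predictions]\label{thm:batch}
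Under~\eqref{eq:nu}, the matrix $G$ can be computed in $\Oh(N(TL)^{1+\nu})$ time. Any $S\ge TL$ AXIL vectors can be computed in $\Oh((TL)^\nu NS)$ time, setup included.
\end{thm}
\begin{proof}
Compute $Z^\top Z$, read off $A$, invert it, and form $ZG^\top$. Each step costs $\Oh(N(TL)^{1+\nu})$. Then multiply $ZG^\top$ by the vectors $z(x)$ in $\lceil S/(TL)\rceil$ groups, at the same cost per group.
\end{proof}

With few features, queries can be answered one at a time in time proportional to the output.

\begin{prop}[Few features]\label{prop:boxes}
Suppose the trees use threshold splits on $d$ numerical features, with $d$ fixed. After $\Oh((T^2+\log P)N+P^3)$ setup, each AXIL vector costs $\Oh(N+P^2)$. This is $\Oh(N)$ whenever $TL\le\sqrt N$.
\end{prop}
\begin{proof}
Form $A$ from its definition in $\Oh(T^2N+P^2)$. Replace each coordinate by its rank among the thresholds on that feature. Leaves become integer boxes in $[0,m^d)^d$, where $m=\lceil(2P+1)^{1/d}\rceil$. Call the intervals $[im^e,(i+1)m^e)$ with $0\le e<d$ \emph{standard}, and likewise their $d$-fold products.

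An integer interval in $[0,m^d)$ is a disjoint union of standard intervals, at most $2m$ of each length. Each leaf is therefore a disjoint union of at most $(2dm)^d=\Oh(P)$ standard boxes. Each instance lies in $d^d$ standard boxes. During setup, sort the $\Oh(P^2)$ boxes used by the leaves, give each distinct box a counter, and find the counters of each instance by binary search.

For a query, solve $A^\top\beta=z(x)$ in $\Oh(P^2)$. Reset the counters and add $\beta_a$ to those of the boxes of each leaf $a$. The at most $d^d$ counters of instance $j$ then sum to $\sum_{a\ni j}\beta_a=k_j(x)$.
\end{proof}

\subsection{The deletion operator}

For the deletion of $j$, write $a_t=\ell_t(j)$, $n_t=|a_t|$ and $\delta_{j,t}=\theta_{a_t}-\theta^{-j}_{a_t}$. Recursion~\eqref{eq:general} becomes
\begin{align}
\xi_{j,t}&=\sum_{s<t}G_{a_ta_s}\,q_{j,s},\label{eq:xi}\\
\delta_{j,t}&=\frac{n_t\xi_{j,t}+\lambda_t\bigl(\rho_{j,t}+\sum_{s<t}\delta_{j,s}\bigr)}{n_t-1},
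\qquad q_{j,t}=\frac{n_t}{\lambda_t}(\delta_{j,t}-\xi_{j,t}),\label{eq:dq}
\end{align}
except that $\delta_{j,t}=\theta_{a_t}$ when $n_t=1$.

\begin{thm}[Deletion operator]\label{thm:delete}
All the numbers $q_{j,t}$ and $\delta_{j,t}$ can be computed in
\[
\Oh\bigl(T^2N+\min\{P^3,\,TNP\}\bigr)
\]
time and $\Oh(TN+P^2)$ space. Under~\eqref{eq:nu} they can instead be computed in $\Oh(N(TL)^{1+\nu})$ time. Afterwards, for any $c\in\R^P$, the $N$ numbers $c^\top(\theta-\theta^{-j})$ cost $\Oh(TN)$ in total. In particular, each deletion vector $\Delta(x)$ costs $\Oh(TN)$.
\end{thm}
\begin{proof}
\emph{Elementary setup.} Form $A$ in $\Oh(T^2N+P^2)$. Obtain $G$ by triangular inversion in $\Oh(P^3)$, or row by row from~\eqref{eq:back} in $\Oh(TNP)$. The profiles $\rho_j$ cost $\Oh(TN)$ in all, and~\eqref{eq:xi}--\eqref{eq:dq} cost $\Oh(T^2)$ per instance.

\emph{Fast setup.} Obtain $G$ from Theorem~\ref{thm:batch}. With running sums of the $\delta_{j,s}$, equation~\eqref{eq:dq} costs $\Oh(1)$ per pair $(j,t)$. It remains to accumulate~\eqref{eq:xi}, which we do for all $j$ together by recursion on intervals of stages.

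At a single stage, evaluate~\eqref{eq:dq}. For an interval of $m\ge2$ stages, first process its earlier half. Let $Q$ have a row for each instance and a column for each leaf of that half, with entry $q_{j,s}$ at $(j,\ell_s(j))$ and zeros elsewhere. Let $G'$ be the block of $G$ with rows in the later half and columns in the earlier half. For each $t$ in the later half, add entry $(j,\ell_t(j))$ of $QG'^\top$ to $\xi_{j,t}$. Then process the later half.

Each pair $s<t$ is separated exactly once, and its term is added before stage $t$ is evaluated. So every $\xi_{j,t}$ is correct when it is used. The cost satisfies
\[
F(m)\le F(\lfloor m/2\rfloor)+F(\lceil m/2\rceil)+\Oh\bigl(N(mL)^{1+\nu}\bigr),\qquad F(1)=\Oh(N).
\]
Because $\nu>0$, this gives $F(T+1)=\Oh(N(TL)^{1+\nu})$.

\emph{Queries.} Compute $\beta=G^\top c$ by Theorem~\ref{thm:blocked}. By Theorem~\ref{thm:decomp}, $c^\top(\theta-\theta^{-j})=\beta^\top E_jq_j$, which is a sum of $T+1$ terms.
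\end{proof}

The setup also gives the held-out residual of every instance after every tree, namely $r_j^{(t)}+\sum_{s\le t}\delta_{j,s}$.

\subsection{When the splits are retrained}

Deleting an instance may change the splits that a learner would choose. We can test for this by rechecking its decisions from updated sums, a device familiar from exact unlearning \citep{dare,bhattacharjee}.

Call a deterministic learner \emph{sum-based} if it sets leaf values by~\eqref{eq:fit} and sees the data only through requests for the number of instances in a region and the sum of their current residuals. Greedy split selection on a threshold grid fixed in advance is an example. Call $j$ \emph{stable} if the run without $j$ makes the same requests and chooses the same splits. For a stable instance, $\Delta_j(x)$ is the exact effect of retraining from scratch.

\begin{cor}\label{cor:retrain}
Suppose a sum-based learner makes $V$ requests, each for a region whose instances can be listed in $\Oh(N)$ time. After the setup of Theorem~\ref{thm:delete}, the stable instances can be identified in $\Oh(VTN)$ time, plus one replay per instance of the learner's decisions on $V$ supplied answers.
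\end{cor}
\begin{proof}
Consider a request made while building tree $t$, for a region with instance set $C$. If the earlier trees keep their splits, deleting $j$ reduces the count by $1_{j\in C}$ and changes the residual sum to
\[
\sum_{i\in C}r_i^{(t-1)}+c^\top(\theta-\theta^{-j})-1_{j\in C}\Bigl(r_j^{(t-1)}+\sum_{s<t}\delta_{j,s}\Bigr).
\]
Here $c_a=|a\cap C|$ for $t(a)<t$, and $c_a=0$ otherwise. Theorem~\ref{thm:delete} evaluates this for all $j$ in $\Oh(TN)$. Replay the learner on these answers, stopping at the first request or split that differs from the original run. By induction all answers used up to that point are correct. The replay therefore finishes exactly when $j$ is stable.
\end{proof}

\section{Algorithms}

Algorithms~\ref{alg:back} and~\ref{alg:del} give the two procedures that use neither fast matrix multiplication nor the geometry of the leaves. Their only inputs are the leaf memberships, the rates and, for deletion, the targets and leaf values.

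\begin{algorithm}[ht]
\caption{Blocked-Backward$(u,c)$}\label{alg:back}
\begin{algorithmic}[1]
\State $h\gets u$
\For{each block, from last to first}
 \State $\eta_C\gets\sum_{i\in C}h_i$ and $o_C\gets0$ for each cell $C$
 \For{each leaf $a$ of the block, in decreasing stage order}
  \State $\beta_a\gets(c_a+\sum_{C\subseteq a}\eta_C)/A_{aa}$
  \State $\eta_C\gets\eta_C-|C|\beta_a$ and $o_C\gets o_C+\beta_a$ for each cell $C\subseteq a$
 \EndFor
 \State $h_i\gets h_i-o_C$ for each cell $C$ and each $i\in C$
\EndFor
\State \Return $\beta$ and $u-h$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Exact-Deletion}\label{alg:del}
\begin{algorithmic}[1]
\State $G\gets(\sum_iE_iBE_i^\top)^{-1}$ \Comment{Once per model}
\For{$j=1,\dots,N$}
 \State compute $\rho_j$, then $q_{j,0},\dots,q_{j,T}$ by~\eqref{eq:xi}--\eqref{eq:dq}
\EndFor
\For{each query $x$}
 \State $(\beta,k)\gets\textsc{Blocked-Backward}(0,z(x))$
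 \State output $k$, and $\Delta_j(x)=\sum_t\beta_{\ell_t(j)}q_{j,t}$ for all $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Complexity}

Table~\ref{tab:cost} compares our bounds with those of AXIL (first four rows) and LeafRefit (remaining rows).

\begin{table}[ht]
\centering\small
\caption{Cost of exact attribution. Bounds containing $\nu$ assume~\eqref{eq:nu}.}\label{tab:cost}
\begin{tabular}{lll}
\toprule
Task & Previous & This paper\\
\midrule
One AXIL vector, after $\Oh(TN)$ setup & $\Oh(TN)$ & $\Oh(N+TN\log L/\log N)$\\
One AXIL vector, fixed $d$, after setup & $\Oh(TN)$ & $\Oh(N+P^2)$\\
$S\ge TL$ AXIL vectors & $\Oh(TNS)$ & $\Oh((TL)^\nu NS)$\\
Full matrix $K$ & $\Oh(TN^2)$ & $\Oh((TL)^\nu N^2)$\\
\midrule
All $N$ deletion effects, setup included & $\Oh(TN^2)$ & $\Oh(T^2N+\min\{P^3,TNP\})$\\
 & & or $\Oh(N(TL)^{1+\nu})$\\
Reweighting $m$ instances, given $G$ & $\Oh(TN)$ & $\Oh(m^2T^2)$\\
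\bottomrule
\end{tabular}
\end{table}

The elementary deletion bound improves on $TN^2$ by a factor of order at least $N/P$, and of order $N/T$ once $N\ge TL^3$. The largest example of \citet{axil} has $T=100$, $L=31$ and $N=10^7$. There $TN^2=10^{16}$, while $T^2N+P^3\approx1.3\times10^{11}$. These figures are values of the bounds and have not been measured as running times.

For bounded $L$ and $N$ at least a large power of $T$, the whole deletion computation costs $\Oh(NT^{1+\varepsilon})$, close to the cost of one original backward pass. The bounds involving $\nu$ or $d$ hide large constants and are mainly of asymptotic interest.

\section{Boundary Results}

We now ask how much further these costs could fall.

\subsection{Optimality of the blocked operator}

Consider straight-line programs with operations $+,-,\times,\div$ and arbitrary real constants that compute $u\mapsto K^\top u$ on a nonempty open set. The program may be designed for the particular ensemble, so setup and storage are free. Its \emph{cost} is its number of operations plus $N$ for the output. Allowing sign tests would not reduce the worst-case cost, since a finite computation tree follows a single path on some open set.

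\begin{thm}[Matching lower bound]\label{thm:lower}
Let $TL\le N/2$ and $\lambda\in(0,1]$. There is an ensemble of $T$ trees with $L$ leaves each for which every such program has cost
\[
\Omega\Bigl(N+\frac{TN\log L}{\log N}\Bigr).
\]
If $L=2$ and $N\ge C_0(T/\lambda)^2\log(2T)$, for an absolute constant $C_0$, the ensemble can be taken to be the output of ordinary greedy boosting.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorems~\ref{thm:blocked} and~\ref{thm:lower} determine the worst-case arithmetic complexity of the backward operator in this range, up to a constant factor. The lower bound concerns arbitrary inputs $u$, as does the theorem of \citet{axil}. If only basis vectors were queried, free storage would allow $K$ to be tabulated. The hard ensembles use $T$ features, so there is no conflict with Proposition~\ref{prop:boxes}.

\subsection{The role of matrix multiplication}

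\begin{thm}[Reductions]\label{thm:hard}
Consider ensembles with prescribed splits and $N=4n$, $T=n$, $L=2$, $\lambda=1/(64n^4)$. With $\Oh(n^2)$ additional operations:
\begin{enumerate}
\item[(i)] the product of two $n\times n$ matrices with entries $\pm1$ can be obtained from $n$ AXIL vectors of one ensemble;
\item[(ii)] the number of triangles in an $n$-vertex graph can be obtained from two deletion vectors of each of two ensembles.
\end{enumerate}
In both cases it suffices to know the vectors to entrywise error $N^{-11}$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

On these ensembles the previous methods take order $n^3$ operations, and Theorems~\ref{thm:batch} and~\ref{thm:delete} take $\Oh(n^{\omega+\varepsilon})$. An exponent below $\omega$ would carry over to sign-matrix multiplication or to triangle counting. In particular, an $\Oh(TN)$ deletion operator with no setup would count triangles in $\Oh(n^2)$. Unlike Theorem~\ref{thm:lower}, this evidence is conditional, and it uses a small learning rate.

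\section{Conclusion}

For squared-error boosting with fixed splits, target sensitivities and exact deletion effects are two weighted sums of the same backward quantities. This brings the computation of all deletion effects from quadratic to linear time in the sample size. The backward operator itself has worst-case arithmetic complexity $\Theta(N+TN\log L/\log N)$ for $TL\le N/2$, and it is polynomially cheaper in $T$ for large batches or few features.

The deletion formula relies on squared-error loss. It describes full retraining when the splits do not change, which Corollary~\ref{cor:retrain} can certify. Other losses, changing splits and behaviour in floating-point arithmetic remain to be studied.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The \emph{zero pattern} of a list of polynomials at a point records which of them vanish there. We use the following bound of \citet{ronyai}: a list of $M$ polynomials of degree at most $d$ in $v$ variables has at most $\binom{Md+v}{v}\le(Md+1)^v$ zero patterns.

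\paragraph{A family of ensembles.}
Take features in $\{0,\dots,L-1\}^T$, and let tree $t$ have one leaf for each value of feature $t$. Fix $R=1+T(L-1)\le N/2$ \emph{anchor} instances, at $0$ and at $le_t$ for $1\le l<L$ and $1\le t\le T$. These make every leaf nonempty. The other $N-R$ instances are arbitrary, so the family has at least $L^{TN/2}$ members.

Let $X\in\R^{N\times R}$ have as columns the indicators of the leaves $(t,l)$ with $l\ge1$, together with $\one$ minus their sum. Then $X$ and $Z$ have the same column space $\mathcal V$. The anchor rows of $X$, suitably ordered, form the identity. The zero entries of $X$ determine the member of the family.

\paragraph{Recovering $X$ from $K$.}
We first show that $K$ is injective on $\mathcal V$, which also follows from Theorem~2 of \citet{kuboyama}. For every vector $v$,
\[
\|(I-\lambda_tW_t)v\|^2=\|v\|^2-\lambda_t(2-\lambda_t)\|W_tv\|^2 .
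\]
If $Kv=0$, the product~\eqref{eq:product} fixes $v$, so no factor reduces the norm. Hence $W_0v=0$ and the first factor fixes $v$. Then $W_1v=0$, and so on. Thus $v\perp\mathcal V$.

It follows that $K=ZGZ^\top$ has rank $R$. Write $K=XM_0X^\top$. Then $M_0$ is invertible and equals the submatrix of $K$ on the anchor rows and columns. The anchor columns of $K$ form the matrix $M_1=XM_0$. Therefore
\begin{equation}\label{eq:adj}
M_1\operatorname{adj}(M_0)=\det(M_0)\,X .
\end{equation}
The left side is a list of at most $N^2$ polynomials of degree $R\le N$ in the entries of $K$. Different members of the family give it different zero patterns.

\paragraph{Counting programs.}
Suppose every member has a program of cost at most $m$, where necessarily $m\ge N$. Differentiate the program at a point of its open set. The differential of each intermediate result is a linear combination of those of its two operands. We obtain a circuit for $K^\top$ with $m$ gates, after padding, in which each gate is a linear combination of two inputs or earlier gates.

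There are at most $(N+m)^{2m+N}\le(2m)^{3m}$ ways to wire the gates and select the outputs. For a fixed wiring, the entries of the computed matrix are polynomials of degree at most $m$ in the $2m$ gate coefficients. The left side of~\eqref{eq:adj} then consists of at most $m^2$ polynomials of degree at most $m^2$ in those coefficients. It has at most $(m^4+1)^{2m}\le(2m)^{8m}$ zero patterns. Hence
\[
(2m)^{11m}\ge L^{TN/2}.
\]
If $m\le N^2$, then $\log(2m)\le3\log N$, so $m\ge TN\log L/(66\log N)$. If $m>N^2$, this inequality holds because $T,L\le N$. Together with $m\ge N$, this proves the first claim.

\paragraph{Greedy fitting.}
Let $L=2$, recode the features as $\pm1$, and choose a member uniformly at random. Put
\[
\eta=\bigl(T+1+\sqrt{2N\ln(4T^2)}\bigr)/N .
\]
There are at most $T^2$ sample means of features and of products of two distinct features. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all have absolute value at most $\eta$. For large $C_0$ we have $6T\eta<\lambda$. The centred features $u_1,\dots,u_T$, scaled to unit length, then satisfy
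\[
|u_s^\top u_t|\le\frac{\eta+\eta^2}{1-\eta^2}\le\mu:=2\eta\quad(s\ne t),\qquad 3T\mu<\lambda .
\]

Take $y=\sum_tu_t$. Given a centred residual $r$, greedy boosting splits on a feature maximising $|u_t^\top r|$ and subtracts $\lambda(u_t^\top r)u_t$. We claim that during the first $T$ rounds $r=\sum_tc_tu_t$, where $c_t=1$ for unused features and $|c_t|\le1-\lambda+T\mu$ for used ones. This holds initially. When it holds, all $|c_t|\le1$, so $|u_t^\top r-c_t|\le T\mu$. An unused feature scores at least $1-T\mu$, and a used one at most $1-\lambda+2T\mu$, which is smaller. So an unused feature is chosen, and its new coefficient $1-\lambda u_t^\top r$ obeys the claimed bound.

Thus for at least half of the family, greedy boosting uses every feature exactly once. Identity~\eqref{eq:adj} holds for any order of the trees. The same count gives $(2m)^{11m}\ge2^{TN/2-1}$, and the second claim follows. \qed

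\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

In both parts the features lie in $\{\pm1\}^n$, and tree $t$ splits on feature $t$.

\paragraph{Matrix products.}
To compute $XY^\top$, take as instances the rows of $X$, $Y$, $-X$ and $-Y$. Each feature column $v_t$ sums to zero, so $W_t=W_0+\Pi_t$, where $\Pi_t=v_tv_t^\top/N$ is a projection with $W_0\Pi_t=\Pi_tW_0=0$. By~\eqref{eq:product},
\[
I-K=(I-\lambda\Pi_n)\cdots(I-\lambda\Pi_1)-W_0 .
\]
Expanding the product gives, in operator norm,
\[
\Bigl\|K-W_0-\lambda\sum_t\Pi_t\Bigr\|\le(1+\lambda)^n-1-n\lambda\le(n\lambda)^2 .
\]
Hence $(NK_{ij}-1)/\lambda$ is within $Nn^2\lambda\le1/16$ of the integer $x_i^\top x_j$. An error of $N^{-11}$ in $K_{ij}$ adds less than $1/16$. Rounding therefore recovers $XY^\top$ from the $n$ rows of $K$ that belong to $X$.

\paragraph{From triangles to fourth powers.}
Let the graph have $e$ edges, degrees $d_v$ and $n_\triangle$ triangles. Let $\Gamma$ have zero diagonal, entry $-1$ for adjacent vertices and $+1$ for other pairs. Thus $\Gamma$ is $\one\one^\top-I$ minus twice the adjacency matrix. Expanding gives
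\begin{align*}
\operatorname{tr}\Gamma^3&=n(n-1)(n-2)-12(n-2)e+12\sum_vd_v(d_v-1)-48n_\triangle,\\
8\operatorname{tr}\Gamma^3&=\operatorname{tr}(\Gamma+I)^4-\operatorname{tr}(\Gamma-I)^4 .
\end{align*}
Both $\Gamma+I$ and $\Gamma-I$ are symmetric sign matrices. It therefore suffices to recover the diagonal of $M^4$ from two deletion vectors, for any symmetric $M\in\{\pm1\}^{n\times n}$.

\paragraph{The refitted model.}
For each row $\sigma$ of $M$ take four instances, with features $\pm\sigma$ and targets $\pm1$ in all combinations. The targets sum to zero in every leaf, so $f=0$. Let $\sigma$ now be row $i$, and delete its instance $j$ with features $\sigma$ and target $-1$. Put
\[
\kappa=\frac N{N-1},\qquad \psi_t(x)=\sigma_tx_t+\frac1{N-1},
\]
where $x_t$ denotes coordinate $t$ of $x$. Let $u_t$ list the values of $\psi_t$ on the remaining instances. Summing over those instances gives
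\[
u_t^\top\one=0,\qquad u_t^\top y=\kappa,\qquad
u_t^\top u_s=4\sigma_t\sigma_s(M^2)_{ts}-\kappa,\qquad \|u_t\|^2=N-\kappa .
\]
The initial mean is $1/(N-1)$, and all later residual vectors are centred. Tree $t$ therefore adds $\lambda$ times the projection of the residual onto $u_t$. As a function of $x$ this is $\alpha_t\psi_t(x)$, where
\[
\alpha_t=\eta\Bigl(\kappa-\sum_{s<t}(u_t^\top u_s)\alpha_s\Bigr),\qquad \eta=\frac{\lambda}{N-\kappa}.
\]
So $\alpha=\eta\kappa(I+\eta C)^{-1}\one$, where $C$ is strictly lower triangular with $C_{ts}=u_t^\top u_s$. Adding the refitted predictions at $x=\one$ and $x=-\one$ yields
\begin{equation}\label{eq:alpha}
\one^\top\alpha=-\frac{N-1}{2}\bigl(\Delta_j(\one)+\Delta_j(-\one)\bigr)-1 .
\end{equation}

\paragraph{Rounding.}
We have $1/(256n^5)\le\eta\le1/(128n^5)$. The entries of $C$ are at most $N$ in absolute value, so its absolute row sums are at most $4n^2$. The geometric series for $(I+\eta C)^{-1}$ gives
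\[
\Bigl|\frac n\eta-\frac{\one^\top\alpha}{\kappa\eta^2}-\one^\top C\one\Bigr|
\le\frac n\eta\sum_{m\ge2}(4n^2\eta)^m\le32n^5\eta\le\frac14 .
\]
By~\eqref{eq:alpha}, errors of $N^{-11}$ in the deletion vectors add at most $N^{-10}/\eta^2\le1/16$. Finally, $\operatorname{tr}M^2=n^2$ and $\sigma^\top M^2\sigma=(M^4)_{ii}$, so
\[
\one^\top C\one=2\bigl((M^4)_{ii}-n^2\bigr)-\kappa\binom n2 .
\]
We thus know the integer $(M^4)_{ii}$ to within $5/32$, for every $i$, and rounding recovers it. \qed

\section{Worked example ($N=4$, $T=2$, $\lambda=\frac12$)}\label{app:example}

We use the ensemble from the worked example of \citet{axil}. The targets are $y=(1,2,3,4)^\top$. The leaves, in order, are the root, $\{1,2\}$ and $\{3,4\}$ from the first tree, and $\{1,3\}$ and $\{2,4\}$ from the second. Then
\[
A=\begin{pmatrix}4&0&0&0&0\\2&4&0&0&0\\2&0&4&0&0\\2&1&1&4&0\\2&1&1&0&4\end{pmatrix},\qquad
G=\frac1{16}\begin{pmatrix}4&0&0&0&0\\-2&4&0&0&0\\-2&0&4&0&0\\-1&-1&-1&4&0\\-1&-1&-1&0&4\end{pmatrix},
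\]
and $\theta=(\frac52,-\frac12,\frac12,-\frac14,\frac14)^\top$.

\paragraph{AXIL weights.}
At the first instance, $f(x_1)=\frac74$ and $\beta(x_1)=\frac1{16}(1,3,-1,4,0)^\top$. This gives $k(x_1)=(\frac12,\frac14,\frac14,0)^\top$, so instance $4$ has weight zero.

\paragraph{Deleting instance 4.}
Formula~\eqref{eq:press} gives
\[
\rho_4=\begin{pmatrix}3/2\\1/2\\1/2\end{pmatrix},\qquad
H_4=\begin{pmatrix}1/4&0&0\\0&1/2&0\\0&1/8&1/2\end{pmatrix},\qquad
q_4=\begin{pmatrix}2\\1\\5/4\end{pmatrix}.
\]
By~\eqref{eq:both}, $\Delta_4(x_1)=\frac1{16}\bigl(1\cdot2-1\cdot1+0\cdot\frac54\bigr)=\frac1{16}$.

\paragraph{Direct check.}
Without instance $4$ the initial mean is $2$, and the two trees contribute $-\frac14$ and $-\frac1{16}$ at $x_1$. So $f^{-4}(x_1)=\frac{27}{16}$, which is $\frac1{16}$ below $f(x_1)$.

\end{document}
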